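# SHARP EXPONENTS FOR $L^p$ TRACKING WITH SUPERLINEAR-SUBCRITICAL CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for $(-\Delta)^su=g(x,u)$, $0<s\le1$, on a bounded Lipschitz domain in $\mathbb R^n$, $n\ge3$. The control is the nonlinearity $g$, which ranges over a compact set of superlinear functions with subcritical growth $|t|^{q-1}$. The cost measures the state only in $L^p$, $1<p<q$. We show that the threshold for existence of optimal pairs is $p=n(q-2)/(2s)$ for general controls. It drops to $(n-1)(q-2)/(2s)$ for controls obeying a Pohozaev-type inequality and Lipschitz conditions, such as $a(x)|t|^{q-2}t$ with $a$ Lipschitz and bounded below by a positive constant. For such controls every solution, of any sign and Morse index, satisfies the energy estimate of dimension $n-1$. Necklace solutions in a ball show that this estimate is optimal. Below either threshold we construct, in every such domain, a control problem with no solution. Existence at the thresholds themselves is not decided.

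## 1. Introduction

This paper determines how weak a Lebesgue tracking cost can be when the control is the nonlinearity of a superlinear elliptic equation. The state equation is
$$(-\Delta)^su=g(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^n\setminus\Omega, \tag{1.1}$$
where $\Omega$ is bounded and Lipschitz, $n\ge3$, $0<s\le1$, and $|g(x,t)|\lesssim1+|t|^{q-1}$ with $2<q<2n/(n-2s)$. For $1<p<q$ we minimize
$$I(u,g):=\frac1p\|u-u_{\rm des}\|_{L^p(\Omega)}^p+\lambda\int_\Omega|g(x,S(x))|\,dx \tag{1.2}$$
over pairs solving (1.1), with $g$ in a compact set of superlinear controls.

Siktar [15] introduced this type of problem with a cost that tracks the state in the energy norm. In [15, Remark 4.6] he observes that his method does not reach the $L^2$ cost, because it gives no energy bound for minimizing sequences. We identify when such a bound holds. The answer involves the exponents
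$$p_d:=\frac{d(q-2)}{2s},\qquad d\in\{n-1,n\}.$$

The scaling exponent is $p_n$. Our main estimate (Theorem 4.1) gains a full dimension over it for *regular* controls, which obey a Pohozaev-type inequality and Lipschitz conditions (Assumption 2.2). For these controls and $p>p_{n-1}$, every solution satisfies
$$\|(-\Delta)^{s/2}u\|_{L^2}^2\le C\Big(1+\int_\Omega|u|^p\Big)^{\frac{q-p_{n-1}}{p-p_{n-1}}}. \tag{1.3}$$
Neither the range of $p$ nor the power can be improved, even for $g=|t|^{q-2}t$ in a ball (Theorem 4.2). To our knowledge, (1.3) is new already for $-\Delta u=|u|^{q-2}u$.

For the control problem, Theorems 4.3 and 4.4 give the following picture in every domain.

| Controls | An optimal pair always exists | None exists, for suitable data |
|---|---|---|
| general (Assumption 2.1) | $p>p_n$ | $p<p_n$ |
| regular (Assumption 2.2) | $p>p_{n-1}$ | $p<p_{n-1}$ |

For the $L^2$ cost the two thresholds are $q=2+4s/n$ and $q=2+4s/(n-1)$. In particular, when $s\le1/2$ the $L^2$ problem with regular controls is solvable for every subcritical $q$.

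We next describe the closest earlier work. Control problems with several states per control go back to Lions [7]. It is classical that $L^p$ bounds with $p>p_n$ control solutions of semilinear equations, see [12], and the upper left entry of the table is a routine consequence. Conditional estimates in terms of the critical Sobolev norm appear in [3, 10].

The exponent $2+4/(n-1)$ occurs in the work of Pierotti and Verzini [11, Theorem 1.12]. They build normalized solutions in a ball by reflecting solutions in thin sectors, and our examples use the same necklace geometry. Wei and Yan [18] also use the number of bumps on a circle as a large parameter. Estimate (1.3) says that no other configuration carries more energy, up to a constant, for a given $L^p$ norm. Soave [16] recently found the growth of the $L^2$ norm of *radial* Lane–Emden solutions by ODE methods. He notes in [16, Remark 2.1] that the Gagliardo–Nirenberg inequality gives no useful lower bound on this norm when $q>2+4/n$.

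The idea of gaining a dimension by combining a Pohozaev identity with Sobolev inequalities on hypersurfaces comes from Serrin and Zou [14] and Souplet [17]. The recent papers [8, 9] combine virial identities with slicing along lines. These works concern positive entire solutions. Here there is no sign condition, and we use a vector field adapted to the solution. It is uniformly small, yet its derivative is the identity where the energy lies. This device is modelled on the width functions of Alberti, Csörnyei and Preiss [1].

Section 2 fixes the assumptions and states the problems. Section 3 develops the two main tools, a non-concentration property of states and a construction of necklaces at a prescribed circle. Section 4 proves the main results and discusses their limits.

## 2. Preliminaries

### 2.1. Notation

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and
$$n\ge3,\qquad 0<s\le1,\qquad 2<q<2^*_s:=\frac{2n}{n-2s},\qquad 1<p<q.$$
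We put $\alpha:=2s/(q-2)$, so that $p_d=d/\alpha$. Subcriticality means exactly that $p_n<q$.

We write $\|\cdot\|_r$ for Lebesgue norms, $\langle u,v\rangle:=\int_{\mathbb R^n}(-\Delta)^{s/2}u\,(-\Delta)^{s/2}v$, and $[u]^2:=\langle u,u\rangle$. Thus $[u]^2$ is the total mass of the measure
$$d\mathcal E_u:=c_{n,s}\frac{|u(x)-u(y)|^2}{|x-y|^{n+2s}}\,dx\,dy\quad(s<1),\qquad d\mathcal E_u:=|\nabla u|^2dx\quad(s=1).$$
Let $\dot H^s:=\{u\in L^{2^*_s}(\mathbb R^n):[u]<\infty\}$. This space embeds compactly into $L^r_{\rm loc}$ for $r<2^*_s$. Let $\mathcal H$ be the subspace of functions vanishing outside $\Omega$. A *state* for $g$ is a function $u\in\mathcal H$ such that
$$\langle u,v\rangle=\int_\Omega g(x,u)v\qquad\text{for all }v\in\mathcal H.$$
We set $G(x,t):=\int_0^tg(x,\tau)\,d\tau$.

**Assumption 2.1** (Control sets). A *control set* is a nonempty set $Z\subset C(\overline\Omega\times\mathbb R)$ that is compact for locally uniform convergence. We require constants $\Lambda,\omega>0$ and $\mu>2$ such that every $g\in Z$ satisfies:

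- **C1** $|g(x,t)|\le\Lambda(1+|t|^{q-1})$;
- **C2** $g(x,t)/t\to0$ as $t\to0$, uniformly in $x$ and in $g\in Z$;
- **C3** $0<\mu G(x,t)\le tg(x,t)$ for $|t|\ge\omega$.

These are uniform versions of conditions A2–A4 in [15]. Condition A1 there is a $W^{1,r}$ bound on bounded sets, with $r>n+1$, and it gives relative compactness. We assume compactness outright, since A1–A4 do not define a closed set: they hold for $g/k$ whenever they hold for $g$, but fail for the limit $0$.

**Assumption 2.2** (Regular control sets). A control set is *regular* if there is $\nu\in(2,2^*_s)$ such that its elements also satisfy:

- **R1** $tg(x,t)\le\nu G(x,t)+\Lambda$;
- **R2** $|G(x,t)-G(y,t)|\le\Lambda|x-y|(1+|G(x,t)|)$;
- **R3** $|g(x,t)-g(x,t')|\le\Lambda(1+|t|+|t'|)^{q-2}|t-t'|$.

The model is $\{a(x)|t|^{q-2}t:\ a_0\le a\le a_1,\ \operatorname{Lip}a\le a_2\}$ with $a_0>0$.

Constants $C,c>0$ never depend on the particular control or state.

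### 2.2. Problem Statements

Fix a control set $Z$ and data $u_{\rm des}\in L^p(\Omega)$, $S\in L^{q-1}(\Omega)$, $\lambda\ge0$.

**Problem 2.3** (Tracking problem). Minimize (1.2) over
$$\mathcal A:=\{(u,g)\in\mathcal H\times Z:\ u\text{ is a state for }g\}.$$

Since zero is a state for every control, the following variant is also natural.

**Problem 2.4** (Tracking by nontrivial states). Minimize (1.2) over the pairs in $\mathcal A$ with $u\ne0$.

Such pairs exist, because under C1–C3 the Mountain Pass Theorem gives a nontrivial state for each control. See [2] for $s=1$ and [13, Theorem 1] for $s<1$.

### 2.3. Background Results

**Lemma 2.5** (Consequences of the equation). *If $(u,g)\in\mathcal A$ and $q'=q/(q-1)$, then*
$$\int_\Omega|G(x,u)|+\int_\Omega|g(x,u)|^{q'}\le C(1+[u]^2).$$

*Proof.* By C1 and C3 we have $|tg|\le tg+C$ and $|G|\le C(1+|tg|)$. Also $|g|^{q'}\le C|g|(1+|t|)\le C(1+|tg|)$. Now use $\int ug(x,u)=[u]^2$. ∎

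**Lemma 2.6** (Interpolation). *Let $d\in\{n-1,n\}$ and $p\ge p_d$, and put*
$$q_d:=2+\frac{2sp}d\ge q,\qquad \gamma:=\frac{q-p}{q_d-p}\in(0,1].$$
*Let $v\in\mathcal H$ satisfy $\|v\|_p^p\le P$. If $d=n-1$, assume also that $\int_{\{x_j=r\}}|v|^p\le LP$ for some $j$ and a.e. $r$. Then, with $C$ depending on $L$ when $d=n-1$,*
$$\|v\|_q^q\le C\,P^{1-\gamma+2s\gamma/d}\,[v]^{2\gamma}.$$

*Proof.* On $\mathbb R^d$ we have the Gagliardo–Nirenberg inequality
$$\|f\|_{q_d}^{q_d}\le C\|f\|_p^{2sp/d}[f]^2.$$
For $d>2s$ it follows from the inequalities of Hölder and Sobolev. For $d=2$, $s=1$, apply the $W^{1,1}$ Sobolev inequality to $|f|^{1+p/2}$.

If $d=n-1$, apply it on each slice $\{x_j=r\}$ and integrate in $r$. By Plancherel's theorem, the squared seminorms of the slices integrate to at most $[v]^2$. In both cases we get $\|v\|_{q_d}^{q_d}\le CP^{2s/d}[v]^2$. Interpolating between $L^p$ and $L^{q_d}$ finishes the proof. ∎

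**Lemma 2.7** (An inward field). *There are $Y\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $\tau_0>0$ such that $x+\tau(Y(x)+e)\in\Omega$ whenever $x\in\Omega$, $|e|\le1$ and $0\le\tau\le\tau_0$.*

*Proof.* Cover $\overline\Omega$ by finitely many open sets $O_i$, with vectors $\xi_i$, such that $y+\tau(\xi_i+e)\in\Omega$ for $y\in\Omega\cap O_i$, $|e|\le1$ and uniformly small $\tau\ge0$. In a boundary chart, $\xi_i$ is a long inward vector along the graph direction. In the interior, $\xi_i=0$.

Let $(\chi_i)$ be a subordinate partition of unity and $Y:=\sum\chi_i\xi_i$. The displacement $\tau(Y(x)+e)$ is the sum of the steps $\tau\chi_i(x)(\xi_i+e)$. For small $\tau$, each nonzero step starts in $\Omega\cap O_i$ and therefore ends in $\Omega$. ∎

## 3. Foundations

### 3.1. A One-Sided Pohozaev Inequality

For a Lipschitz field $X$ define the bounded function
$$\kappa_X:=\operatorname{div}X(x)+\operatorname{div}X(y)-(n+2s)\frac{(X(x)-X(y))\cdot(x-y)}{|x-y|^2}\qquad(s<1).$$
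For $s=1$ put $\kappa_X:=\operatorname{div}X-2\,e\cdot(DX)e$, where $e=\nabla u/|\nabla u|$.

On $C^{1,1}$ domains, a fractional Pohozaev identity for such fields is proved in [4]. We only need an inequality, and this requires no boundary regularity of $u$. For dilations of star-shaped domains, one-sided arguments of this kind are due to Ros-Oton and Serra [5].

**Lemma 3.1** (Inward variations). *Let $Z$ be regular and $(u,g)\in\mathcal A$. Let $X$ be a bounded Lipschitz field such that $\Phi_\tau:=\mathrm{id}+\tau X$ maps $\Omega$ into $\Omega$ for all small $\tau>0$. Then*
$$\int_\Omega G(x,u)\operatorname{div}X\le\frac12\int\kappa_X\,d\mathcal E_u+\Lambda\|X\|_\infty\int_\Omega(1+|G(x,u)|). \tag{3.1}$$

*Proof.* Constants in this proof may depend on $u$ and $X$. For small $\tau$, the map $\Phi_\tau$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and $u_\tau:=u\circ\Phi_\tau^{-1}\in\mathcal H$. Changing variables and using R2 gives
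$$[u_\tau]^2=[u]^2+\tau\int\kappa_X\,d\mathcal E_u+O(\tau^2),$$
$$\int_\Omega G(x,u_\tau)\ge\int_\Omega G(x,u)(1+\tau\operatorname{div}X)-\tau\Lambda\|X\|_\infty\int_\Omega(1+|G(x,u)|)-C\tau^2.$$
With $J(v):=\frac12[v]^2-\int_\Omega G(x,v)$, it therefore suffices to show that $J(u_\tau)-J(u)\ge-C\tau^2$.

Put $w:=u_\tau-u$. Testing the equation with $w$, and then using R3 and Hölder's inequality, we find
$$J(u_\tau)-J(u)=\tfrac12[w]^2-\int_\Omega\big(G(x,u+w)-G(x,u)-g(x,u)w\big)\ge\tfrac12[w]^2-C\|w\|_q^2.$$
Let $\|w\|_*:=\sup\{\int w\varphi:\|\varphi\|_{C^1(\mathbb R^n)}\le1\}$. Since $\mathcal H$ embeds compactly in $L^q(\Omega)$, Ehrling's lemma gives $\|w\|_q\le\varepsilon[w]+C_\varepsilon\|w\|_*$ for every $\varepsilon>0$. Hence $J(u_\tau)-J(u)\ge-C\|w\|_*^2$. Finally,
$$\int w\varphi=\int u\,\big((\varphi\circ\Phi_\tau)\det D\Phi_\tau-\varphi\big),$$
so $\|w\|_*\le C\tau$. ∎

### 3.2. States Cannot Concentrate on Few Slices

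Fix $\eta\in(0,1/2)$ and $u\in\mathcal H\setminus\{0\}$, and put $P:=\|u\|_p^p$. The heavy slices in direction $j$ are indexed by
$$A_j:=\Big\{r\in\mathbb R:\int_{\{x_j=r\}}|u|^p>\eta^{-2}P\Big\}.$$
By Chebyshev's inequality, $|A_j|\le\eta^2$. Let $v_j$ be the nearest point to $u$, in $L^2(\mathbb R^n)$, of the set
$$\mathcal C_j:=\Big\{f\in L^2(\mathbb R^n):\int_{\{x_j=r\}}|f|^p\le\eta^{-2}P\ \text{ for a.e. }r\Big\}.$$
This set is convex and translation invariant, and it is closed by Fatou's lemma.

**Lemma 3.2** (Truncation of slices). *We have $|v_j|\le|u|$, and $v_j=u$ where $x_j\notin A_j$. Moreover $v_j\in\mathcal H$ and*
$$[v_j]^2\le\langle u,v_j\rangle.$$
*In particular $[v_j]\le[u]$ and $[u-v_j]\le[u]$.*

*Proof.* Replace $v_j(x)$ by $u(x)$ if $x_j\notin A_j$. Otherwise replace it by the nearest point of the segment between $0$ and $u(x)$. The new function lies in $\mathcal C_j$ and is no farther from $u$, so it equals $v_j$. This proves the first two claims.

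Write $\delta_zf:=f(\cdot+z)-f$. The projection onto $\mathcal C_j$ commutes with translations. Adding the variational inequalities for the projections of $u$ and $u(\cdot+z)$ gives
$$\|\delta_zv_j\|_2^2\le\int\delta_zu\,\delta_zv_j,$$
and hence also $\|\delta_zv_j\|_2\le\|\delta_zu\|_2$. If $s<1$, integrate these inequalities against $|z|^{-n-2s}dz$. If $s=1$, divide by $|z|^2$ and let $z\to0$ along each coordinate axis. ∎

Let $\hat A_j$ be the union of all bounded open intervals $Q$ with $|Q\cap A_j|>\eta|Q|$. By Lebesgue's density theorem, $\hat A_j$ contains almost every point of $A_j$. Each compact subset of $\hat A_j$ is covered by finitely many such intervals with overlap at most two, so
$$|\hat A_j|\le2|A_j|/\eta\le2\eta. \tag{3.2}$$
For $s<1$, let $\mathcal N_j$ be the set of pairs $(x,y)$ for which the closed segment from $x_j$ to $y_j$ is not contained in $\hat A_j$. For $s=1$, let $\mathcal N_j:=\{x:x_j\notin\hat A_j\}$.

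**Lemma 3.3** (Localization of energy). *If $w\in\mathcal H$ vanishes where $x_j\notin A_j$, then $\mathcal E_w(\mathcal N_j)\le C\eta^{2s}[w]^2$.*

*Proof.* For $s=1$ the left side is zero, since $\nabla w=0$ a.e. on $\{w=0\}$.

Let $s<1$, $r\in A_j\cap\hat A_j$ and $\varrho:=\operatorname{dist}(r,\mathbb R\setminus\hat A_j)$. No interval centered at $r$ with radius larger than $\varrho$ lies in $\hat A_j$. Hence $|A_j\cap(r-\varrho,r+\varrho)|\le2\eta\varrho$. So at least half of the interval $(r-2\eta\varrho,r+2\eta\varrho)$ lies outside $A_j$, and
$$\int_{\mathbb R\setminus A_j}\frac{dr'}{|r-r'|^{1+2s}}\ge(2\eta\varrho)^{-2s}=s(2\eta)^{-2s}\int_{|r-r'|\ge\varrho}\frac{dr'}{|r-r'|^{1+2s}}.$$
Integrating $|x-y|^{-n-2s}$ over the coordinates of $y$ other than $y_j$ gives a constant times $|x_j-y_j|^{-1-2s}$. Since $\mathcal N_j$ is symmetric, we obtain
$$\mathcal E_w(\mathcal N_j)\le C\iint_{\mathcal N_j}\frac{w(x)^2}{|x-y|^{n+2s}}\le C\eta^{2s}\iint_{\{y_j\notin A_j\}}\frac{w(x)^2}{|x-y|^{n+2s}}\le C\eta^{2s}[w]^2.\qquad∎$$

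The next proposition is the key step. It says that a fixed fraction of the energy survives the truncation in at least one direction.

**Proposition 3.4** (Non-concentration). *For every regular control set there is $\eta\in(0,1/2)$ with the following property. If $(u,g)\in\mathcal A$ and $[u]^2\ge1/\eta$, then $\|v_j\|_q^q>\eta[u]^2$ for some $j\in\{1,\dots,n\}$.*

*Proof.* Suppose that $E:=[u]^2\ge1/\eta$ and that $\|v_j\|_q^q\le\eta E$ for all $j$. We write $o(1)$ for quantities tending to zero with $\eta$, uniformly in $(u,g)$.

By Lemma 3.2, the equation, and Lemma 2.5,
$$[v_j]^2\le\int_\Omega g(x,u)v_j\le CE^{1/q'}(\eta E)^{1/q}=o(1)E.$$
Lemma 3.3 applied to $u-v_j$ now gives
$$\mathcal E_u(\mathcal N_j)\le2[v_j]^2+2\mathcal E_{u-v_j}(\mathcal N_j)=o(1)E. \tag{3.3}$$
Since $u=v_j$ a.e. where $x_j\notin\hat A_j$, condition C1 gives
$$\int_{\Omega\cap\{x_j\notin\hat A_j\}}|G(x,u)|\le C(1+\|v_j\|_q^q)=o(1)E. \tag{3.4}$$

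Define a field $X^0$ by
$$X^0_j(x):=|\hat A_j\cap(-\infty,x_j)|,\qquad j=1,\dots,n.$$
It is $1$-Lipschitz, and $|X^0|\le2\sqrt n\,\eta$ by (3.2). On $\hat A_1\times\dots\times\hat A_n$ its derivative is the identity. If $s<1$ and $(x,y)\notin\bigcup_j\mathcal N_j$, then $X^0(x)-X^0(y)=x-y$. Thus, for every $s$, we have $\kappa_{X^0}=n-2s$ outside $\bigcup_j\mathcal N_j$.

By Lemma 2.7, the field $X:=X^0+2\sqrt n\,\eta Y$ is admissible in Lemma 3.1. Both $\|X\|_\infty$ and $\operatorname{Lip}(X-X^0)$ are $O(\eta)$. Inserting (3.3), (3.4) and Lemma 2.5 into (3.1), we get
$$n\int_\Omega G(x,u)\le\frac{n-2s}2E+o(1)E.$$
On the other hand, R1 gives $\nu\int_\Omega G(x,u)\ge E-\Lambda|\Omega|=(1-o(1))E$. Since $n/\nu>(n-2s)/2$, these inequalities are incompatible for small $\eta$. ∎

### 3.3. Construction of Necklaces

Let $R_m$ be the rotation by $\pi/m$ in the $(x_1,x_2)$-plane, and let $\rho(x):=(x_1^2+x_2^2)^{1/2}$. We call $u$ *$m$-odd* if $u\circ R_m=-u$. If a $C^1$ functional is invariant under the isometry $u\mapsto-u\circ R_m$, then its gradient at an $m$-odd function is $m$-odd. Its critical points among $m$-odd functions are therefore true critical points. In this subsection, $o(\cdot)$ refers to $m\to\infty$.

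**Lemma 3.5** (Oscillating functions).

(a) *If $u\in\dot H^s$ is $m$-odd and vanishes outside the ball $B_r$, then $\|u\|_2\le C_rm^{-s}[u]$.*

(b) *Fix a neighborhood of a circle $\{\rho=r_0,\ x_3=\dots=x_n=0\}$. For large $m$ it supports a smooth $m$-odd $v\neq0$ with*
$$\big([v]^2/\|v\|_q^2\big)^{q/(q-2)}\le Cm^{\alpha q-n+1}.$$

*Proof.* (a) Let $\varphi$ be a standard mollifier at scale $L/m$, where $L\ge\pi r$. By Plancherel's theorem, $\|u-\varphi*u\|_2\le C(L/m)^s[u]$. By oddness,
$$2\,\varphi*u(x)=\int\big(\varphi(x-y)-\varphi(x-R_my)\big)u(y)\,dy.$$
Since $|y-R_my|\le\pi r/m$ on $B_r$, Young's inequality gives $\|\varphi*u\|_2\le CrL^{-1}\|u\|_2$. Take $L$ large.

(b) Place $2m$ disjoint rotated copies of a bump of height $1$ and radius $c/m$ along the circle, with alternating signs. Their sum satisfies $\|v\|_q^q=c'm^{1-n}$ and $[v]^2\le\|v\|_2^{2-2s}\|\nabla v\|_2^{2s}\le Cm^{2s+1-n}$. ∎

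We next pin a necklace to the circle $\Gamma:=\{\rho=1,\ x_3=\dots=x_n=0\}$. Put
$$\sigma(x):=\operatorname{dist}(x,\Gamma),\qquad T_\delta:=\{\sigma<\delta\},\qquad T:=T_{1/2},$$
$$W:=c_0\,\rho^{\,q(n-2s)/2-n},\qquad a:=(1-\sigma)W.$$
The constant $c_0$ is chosen so that $W\ge2$ on $T$. Then $a$ is Lipschitz on $T$, $a\ge1$ there, and $a=c_0$ on $\Gamma$. The exponent in $W$ makes the quotient $[u]^2/(\int_{\mathbb R^n}W|u|^q)^{2/q}$ invariant under dilations and under translations in $(x_3,\dots,x_n)$. For $b\in\{a,W\}$ let
$$\Sigma_m(b):=\inf\Big\{[u]^2:\ u\in\dot H^s\text{ is $m$-odd},\ \int_Tb|u|^q=1\Big\}.$$

**Lemma 3.6** (Comparison of weights). *We have $\Sigma_m(W)\to\infty$ and $\Sigma_m(a)/\Sigma_m(W)\to1$.*

*Proof.* Apply Lemma 3.5(a) to the product of an $m$-odd $u$ with a radial cutoff. This gives $\|u\|_{L^2(B_r)}\le C_rm^{-s}[u]$. By the inequalities of Sobolev and Hölder it follows that, uniformly over $m$-odd $u$,
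$$\|u\|_{L^q(T)}=o([u]),\qquad\int u^2(1+|x|)^{-n-2s}=o([u]^2). \tag{3.5}$$
In particular $\Sigma_m(W)\to\infty$.

Fix $\delta<1/4$. Choose smooth functions $\chi_0,\dots,\chi_k$, invariant under rotations of the $(x_1,x_2)$-plane, with $\sum\chi_i^2=1$ and $\chi_0=0$ on $T$. We require each $\chi_i$ with $i\ge1$ to be supported within distance $\delta$ of a circle $\Gamma_i\subset\overline T$ that is an orbit of these rotations. Write
$$(\chi_iu)(x)-(\chi_iu)(y)=\chi_i(y)(u(x)-u(y))+u(x)(\chi_i(x)-\chi_i(y)),$$
or use the product rule if $s=1$. Minkowski's inequality and (3.5) give
$$\Big(\sum_i[\chi_iu]^2\Big)^{1/2}\le[u]+C_\delta\Big(\int u^2(1+|x|)^{-n-2s}\Big)^{1/2}=(1+o(1))[u].$$

A dilation by a factor at most $2$ and a translation in $(x_3,\dots,x_n)$ carry $\Gamma_i$ to $\Gamma$. They preserve $m$-oddness and move the support of $\chi_iu$ into $T_{2\delta}$, where $a\ge(1-2\delta)W$. By the invariance of the quotient and the triangle inequality in $L^{q/2}$,
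$$\sum_{i\ge1}[\chi_iu]^2\ge(1-2\delta)^{2/q}\Sigma_m(a)\sum_{i\ge1}\Big(\int W|\chi_iu|^q\Big)^{2/q}\ge(1-2\delta)^{2/q}\Sigma_m(a)\Big(\int_TW|u|^q\Big)^{2/q}.$$
Thus $(1-2\delta)^{2/q}\Sigma_m(a)\le(1+o(1))\Sigma_m(W)$. Since $\delta$ is arbitrary and $\Sigma_m(a)\ge\Sigma_m(W)$, the proof is complete. ∎

For $\tau>0$ let $f_\tau(t):=\operatorname{sgn}(t)(|t|-\tau)_+^{q-1}$.

**Proposition 3.7** (Pinned necklaces). *Fix $\ell_0\in(0,1]$ and $\beta\ge0$, and put*
$$\ell:=\ell_0m^{-\beta},\qquad h_m(x,t):=f_{\ell^\alpha}(t)+(a(x)-1)f_1(t).$$
*For large $m$ there is a bounded $m$-odd solution $U=U_m\in\dot H^s$ of*
$$(-\Delta)^sU=F:=\mathbf 1_T\,h_m(x,U)\quad\text{in }\mathbb R^n$$
*with the following properties.*

(i) *$[U]\to\infty$ and $\int_T|U|^p\le Cm^{\alpha p-n+1}$.*

(ii) *Fix $\delta\in(0,1/2)$. For large $m$, $F$ vanishes outside $T_\delta$. Moreover, $\sup_{\mathbb R^n\setminus T_\delta}(|U|+|\nabla U|)$ tends to zero faster than any power of $m$.*

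*Proof. Step 1: existence and concentration.* The primitive $H_m$ of $h_m$ satisfies
$$a(|t|-1)_+^q\le qH_m\le th_m\le a|t|^q\quad\text{on }T.$$
Consider $J_m(u):=\frac12[u]^2-\int_TH_m(x,u)$ on the $m$-odd functions in $\dot H^s$. By these inequalities and the compact embedding into $L^q(T)$, it has mountain pass geometry and satisfies the Palais–Smale condition. Let $v$ attain $\Sigma_m(a)$. The Mountain Pass Theorem [2] gives a critical point $U\ne0$ with
$$\Big(\frac12-\frac1q\Big)[U]^2\le J_m(U)\le\max_{t\ge0}J_m(tv)\le\Big(\frac12-\frac1q\Big)(1-\varepsilon)^{-\frac2{q-2}}\Sigma_m(a)^{\frac q{q-2}}+C_\varepsilon$$
for every $\varepsilon\in(0,1)$. Here we used $(|t|-1)_+^q\ge(1-\varepsilon)|t|^q-C_\varepsilon$.

Put $E_m:=\Sigma_m(W)^{q/(q-2)}$. By Lemmas 3.5(b) and 3.6,
$$E_m\to\infty,\qquad E_m\le Cm^{\alpha q-n+1},\qquad [U]^2\le(1+o(1))E_m.$$
Testing the equation with $U$ gives
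$$[U]^2\le\int_Ta|U|^q\le\int_TW|U|^q\le\big([U]^2/\Sigma_m(W)\big)^{q/2}.$$
Comparing the outer terms yields $[U]^2\ge E_m$. Hence all four terms equal $(1+o(1))E_m$, and
$$\int_T|U|^q\le Cm^{\alpha q-n+1},\qquad\int_T\sigma W|U|^q=o(m^{\alpha q-n+1}). \tag{3.6}$$
If $Q$ is a cube of side $1/m$, the $2m$ rotated copies of $Q\cap T$ have bounded overlap. Therefore, for fixed $\delta$ and uniformly in $Q$,
$$\int_{Q\cap(T\setminus T_{\delta/2})}|U|^q=o(m^{\alpha q-n}). \tag{3.7}$$

*Step 2: cancellation in the Riesz kernel.* We have $U=\mathcal K*F$, where $\mathcal K(z)=c|z|^{2s-n}$, and $|F|\le C|U|^{q-1}\mathbf 1_T$. For $r\ge q$, Young's inequality gives
$$\|U\|_{L^{\tilde r}(T)}\le C\|U\|_{L^r(T)}^{q-1}\qquad\text{whenever }\ \frac1{\tilde r}>\frac{q-1}r-\frac{2s}n.$$
Since $2s/n>(q-2)/q$, a fixed number of such steps leads from $r=q$ to $r=\infty$. By (3.6), $\|F\|_\infty\le m^{C_0}$ for some fixed $C_0$. In particular $U$ is bounded.

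Using a cutoff at scale $1/m$, split $\mathcal K=\mathcal K^\flat+\mathcal K^\sharp$ so that
$$0\le\mathcal K^\flat\le\mathcal K\mathbf 1_{B_{1/m}},\qquad|D^i\mathcal K^\sharp(z)|\le C_i(|z|+1/m)^{2s-n-i}.$$
As $F$ is $m$-odd, for every integer $N\ge3$,
$$\mathcal K^\sharp*F(x)=2^{-N}\int\sum_{i=0}^N(-1)^i\binom Ni\mathcal K^\sharp(x-R_m^iy)\,F(y)\,dy. \tag{3.8}$$
The sum is an $N$-th difference in the rotation angle, with step $\pi/m$. For $y\in T$ its modulus is at most $C_Nm^{-N}\big(1+(|x-y|+1/m)^{2s-n-N}\big)$. With $k_N(z):=|z|^{2s-n}(1+m|z|)^{-N}$, we deduce
$$|U|\le C_N\,k_N*|F|\ \text{ in }B_3,\qquad|U|\le C_Nm^{C_0-N}\ \text{ outside }B_3. \tag{3.9}$$

*Step 3: proof of (i).* Since $\|k_3\|_1=Cm^{-2s}$, (3.9) and Hölder's inequality give
$$\int_T|U|\le Cm^{-2s}\int_T|U|^{q-1}\le Cm^{-2s}\Big(\int_T|U|\Big)^{\frac1{q-1}}\Big(\int_T|U|^q\Big)^{\frac{q-2}{q-1}}.$$
Thus $\int_T|U|\le Cm^{-\alpha(q-1)}\int_T|U|^q$. By interpolation, $\int_T|U|^p\le Cm^{-\alpha(q-p)}\int_T|U|^q$. Now (i) follows from Step 1.

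*Step 4: proof of (ii).* Because $q<2^*_s$, the kernel $k_3$ is locally in $L^{q/2}$. Summing over a grid of cubes of side $1/m$, we find by scaling that
$$\sum_Q\|k_3(x-\cdot)\|_{L^{q/2}(Q)}\le Cm^{n-2s-2n/q}=Cm^{-(\alpha q-n)(q-2)/q}.$$
Hölder's inequality on each cube and (3.7) then give
$$\sup_x\int_{T\setminus T_{\delta/2}}k_3(x-y)|U(y)|^{q-2}\,dy=o(1). \tag{3.10}$$

Let $\Theta(x):=(1+m\operatorname{dist}(x,T_{\delta/2}))^{N-3}$ and $M:=\sup_{B_3}\Theta|U|<\infty$. We have $\Theta(x)k_N(x-y)\le\Theta(y)k_3(x-y)$. Split the convolution in (3.9) over $T_{\delta/2}$ and its complement. By (3.10),
$$M\le C_N\|k_3\|_1\|F\|_\infty+o(1)M.$$
Hence $M\le C_Nm^{C_0}$ for large $m$, and $|U|\le C_{N,\delta}\,m^{C_0+3-N}$ outside $T_\delta$.

As $N$ and $\delta$ are arbitrary, $|U|\le\ell^\alpha$ outside $T_{\delta/2}$ for large $m$, so $F$ vanishes there. Outside $T_\delta$ we then have $\nabla U=\nabla\mathcal K^\sharp*F$. Differentiating (3.8) bounds this by $C_{N,\delta}\,m^{C_0-N}$. ∎

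## 4. Existence and Nonexistence of Solutions to Control Problems

### 4.1. Main Results

We begin with the energy estimate and its optimality.

**Theorem 4.1** (Energy estimate). *Let $Z$ be a control set and $d=n$, or let $Z$ be a regular control set and $d=n-1$.*

(a) *If $p>p_d$, then every $(u,g)\in\mathcal A$ satisfies*
$$[u]^2\le C\big(1+\|u\|_p^p\big)^{\frac{q-p_d}{p-p_d}}.$$

(b) *If $p=p_d$, there is $\varepsilon_0>0$ such that $[u]\le C$ for every $(u,g)\in\mathcal A$ with $\|u\|_p\le\varepsilon_0$.*

*Proof.* Put $E:=[u]^2$ and $P:=\|u\|_p^p$. We may assume that $E$ exceeds a large fixed constant.

If $d=n$, take $v:=u$. Then $E\le C(1+\|v\|_q^q)$ by C1. If $d=n-1$, take the function $v:=v_j$ from Proposition 3.4. In both cases $E\le C\|v\|_q^q$ and $[v]^2\le E$. Lemma 2.6 applies to $v$, with $L=\eta^{-2}$ in the second case, and gives
$$E^{1-\gamma}\le CP^{1-\gamma+2s\gamma/d}.$$
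If $p=p_d$, then $\gamma=1$ and so $P\ge c$, which proves (b). If $p>p_d$, then
$$1+\frac{2s\gamma}{d(1-\gamma)}=1+\frac{q-p}{p-p_d}=\frac{q-p_d}{p-p_d},$$
which proves (a). ∎

**Theorem 4.2** (Optimality of the estimate). *Let $\Omega$ be a ball and $g(x,t)=|t|^{q-2}t$. There are states $u_m$ with $[u_m]\to\infty$ such that, for every $p\in(1,q)$,*
$$\|u_m\|_p^p\le C_p\big([u_m]^2\big)^{\frac{p-p_{n-1}}{q-p_{n-1}}}.$$
*Consequently:*

- *for $p>p_{n-1}$, the power in (1.3) cannot be lowered;*
- *for $p=p_{n-1}$, an $L^p$ bound does not imply an energy bound;*
- *for $p<p_{n-1}$, we have $u_m\to0$ in $L^p$.*

*Proof.* Center the ball at the origin. Let $\Sigma_m$ be the minimum of $[u]^2/\|u\|_q^2$ over nonzero $m$-odd $u\in\mathcal H$. A multiple $u=u_m$ of a minimizer is a state, with
$$E:=[u]^2=\|u\|_q^q=\Sigma_m^{q/(q-2)}.$$
Lemma 3.5(a) and interpolation between $L^2$ and $L^{2^*_s}$ show that $E\to\infty$. Lemma 3.5(b) gives
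$$E\le Cm^{\alpha(q-p_{n-1})}. \tag{4.1}$$

The truncation $w:=\max(-\tau,\min(u,\tau))$ is $m$-odd, and $[w]^2\le\langle u,w\rangle$. Lemma 3.5(a) and the equation therefore give
$$m^{2s}\int\min(|u|,\tau)^2\le C\int|u|^{q-1}\min(|u|,\tau).$$
Suppose first that $1<p<2$, and put $P:=\|u\|_p^p$. Multiply by $\tau^{p-3}$, integrate over $\tau>0$, and use Hölder's inequality to get
$$m^{2s}P\le C\int|u|^{p+q-2}\le CP\,(E/P)^{\frac{q-2}{q-p}}.$$
Thus $P\le Cm^{-\alpha(q-p)}E$. Interpolation with $L^q$ extends this bound to $2\le p<q$. By (4.1), $m^{-\alpha}\le CE^{-1/(q-p_{n-1})}$, and the claim follows. ∎

We now turn to the control problems.

**Theorem 4.3** (Existence above the thresholds). *Let $Z$ be a control set. Assume that $p>p_n$, or that $Z$ is regular and $p>p_{n-1}$. Then Problems 2.3 and 2.4 have solutions for all $u_{\rm des}\in L^p(\Omega)$, $S\in L^{q-1}(\Omega)$ and $\lambda\ge0$.*

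*Proof.* Let $(u_k,g_k)$ be a minimizing sequence. The states are bounded in $L^p$, and hence in $\mathcal H$ by Theorem 4.1. From here the argument is the direct method, as in [15].

Along a subsequence, $g_k\to g\in Z$ locally uniformly, and $u_k\to u$ weakly in $\mathcal H$, strongly in $L^q$, and a.e. with an $L^q$ majorant. By C1 and dominated convergence, $g_k(\cdot,u_k)\to g(\cdot,u)$ in $L^{q'}$ and $g_k(\cdot,S)\to g(\cdot,S)$ in $L^1$. So $(u,g)\in\mathcal A$ and $I(u_k,g_k)\to I(u,g)$.

For Problem 2.4 it remains to check that $u\ne0$. Conditions C1 and C2 give $|g_k(x,t)|\le\varepsilon|t|+C_\varepsilon|t|^{q-1}$. Taking $\varepsilon$ small, we get $\|u_k\|_q^2\le C[u_k]^2\le C\|u_k\|_q^q$. Since $u_k\ne0$, this gives $\|u_k\|_q\ge c$. ∎

**Theorem 4.4** (Nonexistence below the thresholds). *Let $\Omega$ be any bounded Lipschitz domain and $p<p_n$. There is a control set $Z$, which is regular if $p<p_{n-1}$, such that the following hold whenever $\lambda\ge0$ and $|S|\le1/2$.*

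(a) *For some $u_{\rm des}\in L^p(\Omega)$, Problem 2.3 has infimum $0$ and no solution.*

(b) *For $u_{\rm des}=0$, Problem 2.4 has infimum $0$ and no solution.*

*The controls in $Z$ vanish for $|t|\le1/2$, are uniformly Lipschitz on bounded sets, and satisfy C3 with $\mu=q$.*

*Proof.* We superpose infinitely many necklaces and absorb their interactions into the control.

*Step 1: placing the necklaces.* After a translation, $B_{4\ell_0}\subset\Omega$ for some $\ell_0\le1$. Since $\alpha p<n$, we can fix $\beta\ge0$ with
$$(\beta+1)(n-\alpha p)>1. \tag{4.2}$$
If $p<p_{n-1}$ we take $\beta=0$. For $j\ge1$ and integers $m_j\ge j$ to be chosen, set
$$\ell_j:=\ell_0m_j^{-\beta},\qquad\tau_j:=\ell_j^{-\alpha},\qquad\delta_j:=2^{-j-3},\qquad y_j(x):=\frac{x-(0,\dots,0,2^{-j}\ell_0)}{\ell_j}.$$
With $U_m$ from Proposition 3.7, define
$$V_j:=\ell_j^{-\alpha}\,U_{m_j}\circ y_j,\qquad a_j:=a\circ y_j,\qquad O_j:=y_j^{-1}(T_{\delta_j}),\qquad O_j':=y_j^{-1}(T_{\delta_j/2}).$$
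The sets $O_j$ lie in $B_{2\ell_0}$. They are disjoint, since they lie in the disjoint slabs $|x_n-2^{-j}\ell_0|<2^{-j-3}\ell_0$.

The cutoff $\zeta_j:=\min\{1,(2-2\sigma(y_j)/\delta_j)_+\}$ equals $1$ on $O_j'$, vanishes outside $O_j$, and has Lipschitz constant at most $2/(\ell_j\delta_j)$. Fix also $\zeta\in C_c^\infty(B_{3\ell_0};[0,1])$ equal to $1$ on $B_{2\ell_0}$.

For large $m_j$, scaling and Proposition 3.7(ii) give
$$(-\Delta)^sV_j=F_j:=\mathbf 1_{O_j'}\big(f_1(V_j)+(a_j-1)f_{\tau_j}(V_j)\big).$$
Let $u_j\in\mathcal H$ solve $(-\Delta)^su_j=F_j$ in $\Omega$, and put
$$\psi_j:=u_j-\zeta_jV_j=(u_j-V_j)+(1-\zeta_j)V_j.$$
We claim that $m_j$ can be chosen so large that
$$|V_j|\le1\ \text{ outside }O_j',\qquad\|\psi_j\|_\infty+\operatorname{Lip}(\zeta\psi_j)\le2^{-j-1}, \tag{4.3}$$
$$\|V_j\|_{L^p(O_j)}\le2^{-j},\qquad\|V_j\|_{L^q(O_j')}\ge1. \tag{4.4}$$

The function $u_j-V_j$ is $s$-harmonic in $\Omega$ and equals $-V_j$ outside $\Omega$. The maximum principle and the interior gradient estimate for bounded $s$-harmonic functions, which follows from the Poisson formula [6], give
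$$\|u_j-V_j\|_\infty+\|\nabla(u_j-V_j)\|_{L^\infty(B_{3\ell_0})}\le C\sup_{\mathbb R^n\setminus\Omega}|V_j|.$$
Since $1/\ell_j$ grows at most like a power of $m_j$, (4.3) follows from Proposition 3.7(ii). For (4.4), Proposition 3.7(i) and (4.2) show that, as $m_j\to\infty$,
$$\int_{O_j}|V_j|^p\le Cm_j^{1-(\beta+1)(n-\alpha p)}\to0,\qquad C\int_{O_j'}|V_j|^q\ge[V_j]^2=\ell_j^{\,n-\alpha q}[U_{m_j}]^2\to\infty.$$

*Step 2: the control set.* Let $\tau_\infty:=\lim\tau_j\in[1,\infty]$ and $f_\infty:=0$. Define
$$h(x,t):=f_1(t)+\sum_j\zeta_j(x)(a_j(x)-1)f_{\tau_j}(t)+\Big(1-\sum_j\zeta_j(x)\Big)(c_0-1)f_{\tau_\infty}(t),$$
$$Z:=\big\{g_\phi(x,t):=h(x,t-\phi(x))\ :\ \|\phi\|_\infty\le\tfrac12,\ \operatorname{Lip}\phi\le\tfrac12\big\}.$$
At each $x$, the function $h$ is $f_1$ plus a combination of functions $f_\tau$ with $\tau\ge1$. The coefficients are nonnegative and have bounded sum. Hence $g_\phi=0$ for $|t|\le1/2$, and C1 and C2 hold. Also $tf_\tau(t-\phi)\ge(|t-\phi|-\tau)_+^q$, which gives C3 with $\mu=q$ and $\omega=2$.

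If $\beta>0$, then $\tau_j\to\infty$, so only finitely many terms of $h$ are nonzero on a bounded range of $t$. If $\beta=0$, then
$$h=f_1+b(x)f_{\tau_\infty},\qquad b:=c_0-1+\sum_j\zeta_j(a_j-c_0)\ge0.$$
Here $b$ is Lipschitz. Indeed, $|a_j-c_0|\le C\delta_j$ on $O_j$, so the disjointly supported summands have a common Lipschitz constant.

In both cases the controls are uniformly Lipschitz on bounded sets. The set $Z$ is compact, being a continuous image of the compact set of admissible $\phi$.

If $\beta=0$, then both $tg_\phi$ and $qG_\phi$ equal $(1+b)|t|^q+O(1+|t|^{q-1})$. This gives R1 for any $\nu\in(q,2^*_s)$. The Lipschitz constant of $G_\phi(\cdot,t)$ is $O(1+|t|^q)$, which gives R2. Condition R3 is immediate. So $Z$ is regular.

*Step 3: minimizing sequences.* For a finite set $\mathcal J$ of indices, put
$$u:=\sum_{j\in\mathcal J}u_j,\qquad\phi:=\zeta\sum_{j\in\mathcal J}\psi_j.$$
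By (4.3), $g_\phi\in Z$. Moreover,
$$u-\phi=\sum_{j\in\mathcal J}\zeta_jV_j+(1-\zeta)\sum_{j\in\mathcal J}\psi_j.$$
This function equals $V_j$ on $O_j'$ for $j\in\mathcal J$, and has modulus at most $1$ elsewhere. Therefore $g_\phi(x,u)=\sum_{j\in\mathcal J}F_j$, which means that $(u,g_\phi)\in\mathcal A$. Also $g_\phi(x,S)=0$, so only the tracking term contributes to the cost.

By (4.3) and (4.4), $\|u_j\|_p\le C2^{-j}$. Hence $u_{\rm des}:=\sum_{j\ge1}u_j$ converges in $L^p$, and its partial sums show that the infimum in Problem 2.3 is $0$. However, $u_{\rm des}$ differs from $\sum_j\zeta_jV_j$ by a bounded function, so $u_{\rm des}\notin L^q(\Omega)$ by (4.4). It is therefore not a state, which proves (a).

For (b), take $\mathcal J=\{j\}$ and let $j\to\infty$. The states $u_j$ are nonzero because $F_j\ne0$, and they tend to zero in $L^p$. ∎

### 4.2. Discussion

We first record the case $p=2$, which is the cost considered in [15, Remark 4.6].

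**Corollary 4.5** (Quadratic tracking). *Let $p=2$ and $2<q<2^*_s$.*

(a) *Problem 2.3 is solvable for all control sets and all data if $q<2+4s/n$. If $q>2+4s/n$, it is unsolvable for some control set and data.*

(b) *For regular control sets the same holds with $2+4s/(n-1)$ in place of $2+4s/n$.*

(c) *Solvability for all regular control sets, all data and all subcritical $q$ holds if and only if $s\le1/2$.*

*Proof.* Parts (a) and (b) restate Theorems 4.3 and 4.4. For (c), note that $2+4s/(n-1)\ge2+4s/(n-2s)=2^*_s$ exactly when $s\le1/2$. ∎

**Remark 4.6** (The cubic equation). For $-\Delta u=u^3$ in dimension three, the scaling exponent is $p_3=3$, while $p_2=2$. Theorem 4.1 gives
$$\|\nabla u\|_2^2\le C\big(1+\|u\|_p^{2p/(p-2)}\big),\qquad2<p<4,$$
for all Dirichlet solutions. A sufficiently small $L^2$ norm also bounds the energy. By Theorem 4.2, a merely bounded $L^2$ norm does not do so in a ball.

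**Remark 4.7** (Larger sets of controls). The controls in Theorem 4.4 satisfy A1–A4 of [15] for a suitable choice of the constants there. The infimum in that theorem is zero, and the target in part (a) has infinite energy. Nonexistence therefore persists for every larger set of controls, including the full admissible set of [15] with those constants and its closure.

**Remark 4.8** (Limitations). We do not decide existence at $p=p_n$ for general controls, or at $p=p_{n-1}$ for regular ones. The target in Theorem 4.4(a) is unbounded, and we do not know whether a bounded target would do when the zero state is allowed. Finally, we treat only the operator $(-\Delta)^s$, and not the general kernels of [15].
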